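# AN ORDER BARRIER FOR ADAPTIVE FINITE ELEMENTS IN OPTIMAL CONTROL WITH ONE STATE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The best order of approximation on adapted meshes is determined for the optimal control of a linear system of ordinary differential equations with one scalar state constraint. The data are smooth, the running cost is strongly convex in the control, and no control constraint is active. Nothing is assumed about the order of the state constraint or its junctions. Every bounded control satisfying the optimality conditions in normal form is approximated in $L^2$ by piecewise cubics on $N$ adapted elements with error $O(N^{-s})$, for each $s<4$. The exponent is sharp. For each $s>4$ there is a quadratic/linear problem with constant data and the constraint $|x(t)|\le r_x$, for which no choice of meshes and degrees gives error $O(N^{-s})$ with $N$ unknowns. For quadratic/linear problems with a free final state and Slater's condition, the best order that can be guaranteed for the goal functional lies between 7 and 8.

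*Mathematics Subject Classification.* 49M25, 49N60, 65L60, 41A25.

*Key words and phrases.* finite element, adaptive, state constraint, order barrier, nonlinear approximation, chattering.

## 1. INTRODUCTION

We study how much can be gained by adapting the mesh in the optimal control of a linear system with a pointwise constraint on the state. Kraft and Larsson [11] proposed an adaptive finite element method for quadratic goal functionals and constraints of the circular type $|x(t)|\le r_x$, $|u(t)|\le r_u$. They derived an *a posteriori* error representation and observed a gain over uniform refinement in a control constrained example. They did not determine which rates are possible. We answer this question for the approximation of the control when only the state constraint is active.

The loss of accuracy at junctions on a fixed mesh is classical [10]. For regular constraints of first order the control is Lipschitz continuous [8], and error estimates are known [6]. Constraints of higher order are usually studied under the hypotheses that the order is constant and the junctions are finite in number [2]. The second hypothesis may fail already at third order [13], and rates for the regularization of such chattering are obtained in [3] under assumptions on the switching times. When the solution consists of finitely many analytic arcs, exponential convergence has been observed [9] and obtained [14] by placing nodes at the junctions. For a circular constraint, however, even the order is not constant: it changes wherever $B^{\mathrm T}x=0$.

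We make no assumption on the order or on the contact set. For linear dynamics, smooth data, a cost that is strongly convex in the control, and a single state constraint with a finite multiplier, we show that adapted meshes give the full order for piecewise constant, linear, and quadratic controls. Piecewise cubics give every order below four. No higher order can be guaranteed by any $h$, $p$, or $hp$ method. This remains true for the problem of [11] with constant matrices and a single control, even if there is no junction at all. The upper bounds assert the existence of meshes, and we do not analyze an algorithm for finding them.

The exponent has the following origin. Where the constraint degenerates from first to third order, its linearization may take the form $\ell^2\ddot y+y=0$ with $u=\dddot y$ and $\ell$ small. The control can then oscillate with wavelength of order $\ell$. The positivity of the multiplier limits the amplitude to about $\ell^4$. The main difficulty is to show that nothing worse happens, although the contact set is unknown and the equations degenerate.

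Several tools are borrowed. Replacing the data by polynomials in order to prove high order nonlinear approximability is an idea of DeVore and Lucier [5] for conservation laws. The combination of blow-up and covering is modeled on Federer's argument [7]. The counting of bisections and the reduction of the degree are standard in approximation theory [1, 4].

The article is organized as follows. Section 2 introduces the problem and its optimality conditions. Section 3 describes the discretization and states the results. A local model problem is analyzed in Section 4 and used in Section 5 to construct the meshes. Section 6 contains the example that establishes the barrier. The last section lists what remains open.

## 2. AN OPTIMAL CONTROL PROBLEM

2.1. **Setting of the problem.** With states $x(t)\in\mathbb R^d$ and controls $u(t)\in\mathbb R^m$, the problem is:

$$
\begin{aligned}
\text{Minimize}\quad&\mathcal J(x,u)=L_0(x(0))+L_T(x(T))+\int_0^TL(t,x,u)\,dt,\\
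\text{such that}\quad&\dot x=A(t)x+B(t)u,\quad I_0x(0)=x_0,\quad I_Tx(T)=x_T,\\
&g(t,x(t))\le0,\quad t\in[0,T].
\end{aligned}\tag{2.1}
$$

Here $I_0,I_T$ are diagonal matrices with entries 0 or 1. We assume throughout that $A,B,L$ and the scalar function $g$ are $C^\infty$, and that $L_{uu}$ is positive definite at every point.

By the *quadratic/linear problem* we mean the case of [11] with smooth data and no control bound:

$$
L=\tfrac12|x-\bar x|_Q^2+\tfrac12|u-\bar u|_R^2,\qquad g=\tfrac12(|x|^2-r_x^2),
$$

with $L_0=\frac12|x-\bar x_0|^2_{Q_0}$ and $L_T=\frac12|x-\bar x_T|^2_{Q_T}$. All four weight matrices are positive definite, $|\cdot|$ is the Euclidean norm, and $|x|_Q^2=x\cdot Qx$.

We write $\|\cdot\|_J$ for the norm in $L^2(J)$, $\|\cdot\|$ for that in $L^2(0,T)$, and $\|\cdot\|_\infty$ for the supremum norm. Elements of partitions are open intervals, and their endpoints are ignored. The interval $3J$ has the same midpoint as $J$ and three times its length.

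2.2. **Lagrange framework.** A *stationary point* consists of a pair $(x,u)$ with $u$ bounded, a function $z$ of bounded variation, and a finite measure $\sigma\ge0$, such that on $(0,T)$

$$
\begin{gathered}
\dot x=Ax+Bu,\qquad dz=(L_x-A^{\mathrm T}z)\,dt+g_x\,d\sigma,\qquad L_u=B^{\mathrm T}z,\\
\varphi(t):=-g(t,x(t))\ge0,\qquad\int\varphi\,d\sigma=0.
\end{gathered}\tag{2.2}
$$

These are the optimality conditions in normal form.

*Slater's condition* means that some admissible pair satisfies $g<0$ on $[0,T]$. Suppose that it holds for a quadratic/linear problem with $I_T=0$. By the multiplier theorem [12, Section 8.3], the unique minimizer then also minimizes

$$
\mathcal L(x,u)=\mathcal J(x,u)+\int_{[0,T]}g(t,x)\,d\sigma\tag{2.3}
$$

subject only to the state equation and the initial condition, for some finite $\sigma\ge0$ with $\int\varphi\,d\sigma=0$. It is therefore a stationary point.

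The order of the constraint is described by the Lipschitz functions

$$
k_i(t)=B_i(t)^{\mathrm T}g_x(t,x(t)),\qquad B_1=B,\quad B_{i+1}=\dot B_i-AB_i.
$$

A regular constraint of order $j$ has $k_1=\dots=k_{j-1}=0$ and $k_j\ne0$. We allow these functions to vanish in any manner.

## 3. THE DISCRETE PROBLEM AND THE MAIN RESULTS

3.1. **The finite element spaces.** Given a mesh and a degree $p_J$ on each element $J$, let $\mathcal U_h$ be the corresponding space of piecewise polynomials, with no continuity required. It has $\sum_J(p_J+1)$ unknowns per component. Let $e_{N,p}(u)$ be the infimum of $\|u-v\|$ over piecewise polynomials $v$ of degree at most $p$ on meshes with at most $N$ elements.

For a quadratic/linear problem, the *finite element solution* $(x_h,u_h)$ minimizes $\mathcal J$ over the admissible pairs of (2.1) with $u_h\in\mathcal U_h$. In contrast to [11], the state equation is satisfied exactly.

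3.2. **Attainable orders.** The first result requires no convexity in $x$.

**Theorem 3.1.** *Under the assumptions of Subsection 2.1, let $u$ be the control of a stationary point. Then*

$$
e_{N,p}(u)\le CN^{-p-1}\quad(p=0,1,2),\qquad e_{N,3}(u)\le C_sN^{-s}\quad\text{for every }s<4.
$$

*If $k_1$ and $k_2$ have no common zero in the contact set $\{t\in[0,T]:\varphi(t)=0\}$, then for every $s$ there is a degree $p$ with $e_{N,p}(u)\le C_sN^{-s}$.*

**Theorem 3.2.** *Consider a quadratic/linear problem with $I_T=0$ that satisfies Slater's condition. For every $s<7$ there are a degree $p$ and, for all large $N$, a mesh with at most $N$ elements, on which*

$$
0\le\mathcal J(x_h,u_h)-\mathcal J(x,u)\le C_sN^{-s}.
$$

3.3. **The barrier.** The first estimate below concerns all piecewise polynomials, so it does not depend on how the problem is discretized.

**Theorem 3.3.** *For every $s>4$ there is a quadratic/linear problem with constant data, $m=1$, $I_T=0$, and Slater's condition, with the following properties. The constraint is active on all of $[0,T]$, its multiplier has density at least $1/2$, and $u\in C^3[0,T]$. For large $N$, every piecewise polynomial $v$ with at most $N$ unknowns satisfies*

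$$
\|u-v\|\ge cN^{-s},
$$

*where $c>0$. If $(x_v,v)$ is admissible, then $\mathcal J(x_v,v)-\mathcal J(x,u)\ge\frac12c^2N^{-2s}$.*

## 4. A LOCAL MODEL PROBLEM

4.1. **Formulation.** The notation in this section is local. Let $\Omega=(-3,3)$ and fix integers $r,M$. Let $c_1,\dots,c_r$ be $\mathbb R^m$-valued polynomials of degree at most $r$, and define

$$
K(t,t')=\sum_{i=1}^rc_i(t)\frac{(t-t')^{i-1}}{(i-1)!},
$$

$$
\mathcal K\sigma(t)=\int_{(-3,t)}K(t,t')\,d\sigma(t'),\qquad
\mathcal K^*w(t')=\int_{t'}^3K(t,t')\cdot w(t)\,dt.
$$

Thus $\mathcal K\sigma=\sum c_i\,\mathcal I^i\sigma$, where $\mathcal I$ is integration from $-3$. We consider the relations

$$
w=\mathcal K\sigma+\pi+\rho_1,\qquad\varphi=\mathcal K^*w+\pi^*+\rho_2,\qquad\int\varphi\,d\sigma=0.\tag{4.1}
$$

Here $\|w\|_\Omega\le1$, the function $\varphi\ge0$ is continuous, and $\sigma\ge0$ is a measure of mass $\Lambda$. The polynomials $\pi,\pi^*$ have degree at most $r$ and arbitrary size, and $\rho_1,\rho_2$ are residuals.

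We call (4.1) a *model problem of order* $j\in\{1,2,3\}$ if, for a unit vector $e$ and some $\beta\in(0,1)$,

$$
\|c_j-e\|_\infty\le\beta,\qquad\|c_i\|_\infty\le\beta\quad(i\ne j),\qquad\Lambda\le\beta^{-M}.
$$

If $j=3$, we also require $\|c_1\|_\infty\le\lambda^2$ and $\|c_2\|_\infty\le\lambda$ for some $\lambda\in[0,\beta]$. If $j\le2$, we put $\lambda=0$. The *defect* of the problem is

$$
\Delta=\beta+\|\rho_1\|_\Omega+\Lambda\|\rho_2\|_\infty+\Lambda\lambda^4.
$$

The last term is the source of the exponent four.

4.2. **Compactness.**

**Lemma 4.1.** *Every sequence of model problems with fixed $r,M$ and $\Delta\to0$ has a subsequence with the following property. There is a countable closed set $Z\subset[-1,1]$ such that each point of $[-1,1]\setminus Z$ has a neighborhood on which $w$ converges strongly in $L^2$ to a polynomial.*

*Proof.* We omit the index of the sequence, pass to subsequences freely, and mark limits by $\infty$. We may assume that $j$ is fixed, $e\to e^\infty$, and $w\rightharpoonup w^\infty$. Write $\|\cdot\|_{(a)}$ for the norm in $L^2(-a,a)$. All polynomials below have bounded degree.

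*Step 1. Two simple cases.* If $\Lambda\to0$, then $w=\pi+o(1)$ and the conclusion holds. So assume $\Lambda\ge c>0$. Then $\|\rho_2\|_\infty\to0$ and $\|\pi\|_\infty\le C\Lambda$. Moreover, $\mathcal K^*w$ converges uniformly.

If $\|\pi^*\|_\infty\to\infty$, then $\varphi/\|\pi^*\|_\infty$ converges uniformly to a nonzero polynomial. Locally away from its zeros we have $\varphi>0$, hence $\sigma=0$, and $w$ is a polynomial plus $\rho_1$. The conclusion holds again. We may therefore assume that $\pi^*$ converges and that $\varphi\to\varphi^\infty$ uniformly, where

$$
(-1)^jD^j\varphi^\infty=e^\infty\cdot w^\infty+\text{polynomial}.\tag{4.2}
$$

*Step 2. Removal of a polynomial from the multiplier.* Let $\mathcal S$ denote the primitive with mean zero on $(-1,1)$. It is compact on $L^2(-a,a)$, with uniformly bounded norm for $1\le a\le3$. Put $a_i=e\cdot c_i$ and

$$
\mathcal Af=\sum_{i\le j}a_iD^{j-i}f+\sum_{i>j}a_i\mathcal S^{i-j}f.
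$$

With $F=\mathcal S^j\sigma$, the first relation in (4.1) gives $e\cdot(w-\rho_1)=\mathcal AF-\pi_1$, where $\pi_1$ is a polynomial of size $O(\Lambda)$. On polynomials of bounded degree, $1-\mathcal A$ has norm $O(\beta)$. Hence the polynomial

$$
\hat F=\sum_{l=0}^M(1-\mathcal A)^l\pi_1
$$

has size $O(\Lambda)$, and $\mathcal A\hat F-\pi_1=O(\beta^{M+1}\Lambda)=O(\beta)$. Define

$$
f=F-\hat F,\qquad\hat\sigma=D^j\hat F,\qquad\nu=D^jf=\sigma-\hat\sigma\,dt.
$$

Then

$$
\|\mathcal Af\|_\Omega\le C,\qquad\|f\|_\Omega+\|\hat\sigma\|_\infty\le C\Lambda.\tag{4.3}
$$

Let $\nu_i=D^{j-i}f$ for $i\le j$, and $\nu_i=\mathcal S^{i-j}f$ for $i>j$. For a polynomial $\pi_2$ we have

$$
w=\sum_ic_i\nu_i+\pi_2+\rho_1.\tag{4.4}
$$

*Step 3. Compactness of the primitives.* We claim that

$$
\nu_{j+1}\text{ is precompact in }L^2(-2,2),\qquad\|c_i\|_\infty\|\nu_{i+1}\|_{(2)}\to0\quad(i\ne j).\tag{4.5}
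$$

For $i>j$, the second assertion follows from the first.

If $j=1$, then $\mathcal A=1+O(\beta)$ on $L^2(\Omega)$. Thus $f$ is bounded, and (4.5) follows.

If $j=2$, let $2\le a<a'\le3$. Take a smooth $\chi\ge0$ supported in $(-a',a')$ and equal to one on $(-a,a)$. Multiply $\mathcal Af$ by $\chi f$ and use $\int\chi a_1ff'=-\frac12\int(\chi a_1)'f^2$. This gives

$$
\|f\|_{(a)}^2\le C+C\beta\|f\|_{(a')}^2.
$$

After $2M$ applications on nested intervals, (4.3) gives $\|f\|_{(2)}\le C$. This proves (4.5).

If $j=3$, we use the positivity of $\sigma$, which gives $f'''\ge-C\Lambda$. Increasing $\lambda$ slightly, we may assume $\lambda>0$. For small $\tau$ and $2\le a\le3-2\tau$,

$$
\tau\|f'\|_{(a)}+\tau^2\|f''\|_{(a)}\le C\big(\|f\|_{(a+2\tau)}+\Lambda\tau^3\big).\tag{4.6}
$$

To see this, consider a function $v$ with $v'''\ge0$ on $(0,3)$. On $(1,2)$, the monotone function $v''$ lies between its averages against fixed smooth bumps in $(0,1)$ and $(2,3)$. These averages are bounded by $C\|v\|_{(0,3)}$. Interpolation then bounds $v'$ on $(1,2)$. Now add a cubic to $f$, rescale, and sum over intervals of length $\tau$ to obtain (4.6).

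Take $\tau=H\lambda$ with $H\ge1$. By (4.3) and (4.6),

$$
\|f\|_{(a)}\le C+C\beta\|f\|_{(a)}+CH^{-1}\big(\|f\|_{(a+2\tau)}+\Lambda\tau^3\big).
$$

Fix $H$ so large that, for small $\beta$,

$$
\|f\|_{(a)}\le C(1+\Lambda\lambda^3)+\tfrac12\|f\|_{(a+2\tau)}.
$$

Starting from $a=5/2$, this can be iterated at least $c/\beta$ times. Since $2^{-c/\beta}\Lambda\to0$, we obtain $\|f\|_{(5/2)}\le C(1+\Lambda\lambda^3)$. Another use of (4.6) gives

$$
\lambda\|f\|_{(2)}+\lambda^2\|f'\|_{(2)}\le C(\lambda+\Lambda\lambda^4)\to0.\tag{4.7}
$$

This is the second assertion of (4.5) for $i=1,2$.

For the first assertion, apply $\mathcal S$ to $\mathcal Af$ and integrate by parts once in the terms $a_1f''$, $a_2f'$, and $(a_3-1)f$. We get

$$
\|\mathcal Sf-\mathcal S\mathcal Af\|_{(2)}\le C\big(\lambda^2\|f'\|_{(2)}+\lambda\|f\|_{(2)}+\beta\|\mathcal Sf\|_{(2)}\big).
$$

The sequence $\mathcal S\mathcal Af$ is precompact by (4.3). In view of (4.7), so is $\mathcal Sf=\nu_4$. This proves (4.5).

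Consequently, $\nu$ and all $\nu_i$ converge as distributions on $(-2,2)$. By (4.4), $\pi_2$ converges as well. Using (4.2), we find on $(-2,2)$ that

$$
w^\infty=e^\infty\nu_j^\infty+\pi_2^\infty,\qquad(-1)^jD^{2j}\varphi^\infty=\nu^\infty+\text{polynomial}.\tag{4.8}
$$

In particular, $\nu^\infty\in H^{-j}$ and $\varphi^\infty\in H^j$.

*Step 4. An energy identity.* Let $\chi\ge0$ be smooth with support in $(-2,2)$. By Leibniz' formula,

$$
\mathcal I^i(\chi\nu)=\sum_{l=0}^i(-1)^l\binom il\mathcal I^l(\chi^{(l)}\nu_i)=\chi\nu_i+T_i\nu_{i+1}.
$$

Here $T_i:L^2(-2,2)\to L^2(\Omega)$ is a fixed bounded operator, as one integration by parts in the terms $l\ge1$ shows. By (4.4) and (4.5),

$$
\mathcal K(\chi\nu)-\chi w\to-\chi\pi_2^\infty+e^\infty T_j\nu^\infty_{j+1}\quad\text{strongly in }L^2(\Omega).
$$

The total variation of $\nu$ is $O(\Lambda)$, so the second relation in (4.1) gives

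$$
\int\chi\varphi\,d\nu=\int w\cdot\mathcal K(\chi\nu)\,dt+\int\chi\pi^*\,d\nu+o(1).
$$

The limits satisfy the same identity without remainder, with the duality pairing of $H^{-j}$ and $H^j_0$ on the left. Hence $\int\chi\varphi\,d\nu-\int\chi|w|^2$ converges to the corresponding expression for the limits. Since $\int\chi\varphi\,d\sigma=0$, this means that

$$
\int\chi\big(|w|^2-|w^\infty|^2\big)\,dt+\int\chi\varphi\hat\sigma\,dt\to-\langle\nu^\infty,\chi\varphi^\infty\rangle.\tag{4.9}
$$

*Step 5. The limit.* Suppose first that $\|\hat\sigma\|_\infty\to\infty$. Then $\hat\sigma/\|\hat\sigma\|_\infty$ converges to a nonzero polynomial $\pi_3$. It is nonnegative on $(-2,2)$, since $\hat\sigma\,dt+\nu\ge0$. Division of (4.9) by $\|\hat\sigma\|_\infty$ gives $\int\chi\varphi^\infty\pi_3=0$. Hence $\varphi^\infty=0$ on $(-2,2)$, and $w^\infty$ is a polynomial there by (4.8). If $\chi$ is supported in $\{\pi_3>0\}$, the second integral in (4.9) is eventually nonnegative. Thus $\limsup\int\chi|w|^2\le\int\chi|w^\infty|^2$, and the convergence is strong away from the zeros of $\pi_3$.

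Suppose finally that $\hat\sigma$ converges. Then $\sigma$ converges vaguely on $(-2,2)$ to a measure $\sigma^\infty\ge0$, and $\varphi^\infty\sigma^\infty=0$. Therefore

$$
\langle\nu^\infty,\chi\varphi^\infty\rangle=-\int\chi\varphi^\infty\hat\sigma^\infty\,dt,
$$

and (4.9) gives strong local convergence. By (4.8), there is a polynomial $\pi_4$ with

$$
(-1)^jD^{2j}\varphi^\infty=\sigma^\infty-\pi_4.
$$

On an interval where $\pi_4<0$, the function $(-1)^jD^{2j-2}\varphi^\infty$ is strictly convex. By Rolle's theorem, $\varphi^\infty$ has at most $2j$ zeros there.

On an interval where $\pi_4\ge0$, let $t_1<t_2$ be accumulation points of zeros of $\varphi^\infty$. Its derivatives of order below $j$ vanish at both points, so

$$
\int_{t_1}^{t_2}|D^j\varphi^\infty|^2\,dt=-\int_{t_1}^{t_2}\pi_4\varphi^\infty\,dt\le0.
$$

Thus $\varphi^\infty=0$ on $[t_1,t_2]$. The zero set in such an interval therefore consists of at most one interval and of isolated points.

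It follows that the set $Z$ of boundary points of $\{\varphi^\infty=0\}$ lying in $[-1,1]$ is countable and closed. Near any other point, either $\varphi^\infty$ or $\sigma^\infty$ vanishes identically. In both cases $\varphi^\infty$ is locally a polynomial, and so is $w^\infty$ by (4.8). □

4.3. **Reduction of the error.** Let $E_q(w;J)$ denote the distance in $L^2(J)$ from $w$ to the polynomials of degree at most $q$.

**Lemma 4.2.** *Let $0<\gamma\le1$, $q\ge1/\gamma$, and $r,M$ be given. There are $\Delta_0>0$ and $n_0$ such that, for every model problem with $\Delta\le\Delta_0$, the interval $(-1,1)$ has a partition into at most $n_0$ dyadic intervals $J$ with*

$$
\sum_J\big(|J|\,E_q(w;3J)\big)^\gamma\le\tfrac12.
$$

*Proof.* Otherwise there is a sequence of problems, the $n$th of which has $\Delta\le1/n$ and no such partition with at most $n$ intervals. Apply Lemma 4.1. Since $Z$ is countable and compact, a neighborhood of $Z$ in $[-1,1]$ is covered by finitely many nonoverlapping closed dyadic intervals with $\sum|J|^\gamma\le1/4$. On these we use $E_q(w;3J)\le1$.

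Divide the remainder into dyadic intervals of a small common length $h$. For these, $\lim E_q(w;3J)\le Ch^{q+1}$ with $C$ independent of $h$. Their total contribution in the limit is at most $Ch^{\gamma(q+2)-1}$, which is less than $1/4$ for small $h$. This fixed partition works far out in the subsequence, a contradiction. □

## 5. ERROR ESTIMATES ON ADAPTED MESHES

Fix a stationary point. Let $\dot\Phi=A\Phi$, $\Phi(0)=I$. Replacing $x,z,B$ by $\Phi^{-1}x,\Phi^{\mathrm T}z,\Phi^{-1}B$ preserves (2.2), the control, and the $k_i$. We may therefore assume that $A=0$. Then

$$
k_i=(D^{i-1}B)^{\mathrm T}b,\qquad b(t)=g_x(t,x(t)).
$$

Write $E_q(J)=E_q(u;J)$ and $\mu(J)=|J|+\sigma(J)$. By (2.2) and the positivity of $L_{uu}$, the oscillations of $x,z,u$ on an open interval $I$ are at most $C\mu(I)$.

Below, $\varepsilon$ is sufficiently small. Constants may depend on the stationary point and on the fixed exponents and degrees, but not on $\varepsilon$, $\eta$, or the intervals.

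5.1. **Linearization.** Fix $\theta>0$ and a degree $r$. Suppose that $I=(t_0,t_1)$ and $\eta$ satisfy

$$
\mu(I)\le\varepsilon^\theta,\qquad\varepsilon^2\le\eta\le1,\qquad E_r(I)\le\varepsilon^{-\theta/2}\eta.\tag{5.1}
$$

**Lemma 5.1.** *Under (5.1) there are a constant positive definite matrix $R$ and polynomials $\pi,\pi^*$, and*

$$
K(t,t')=\sum_i\hat k_i(t')\frac{(t-t')^{i-1}}{(i-1)!},
$$

*of degree at most $r'=r'(r,\theta)$, such that on $I$*

$$
\begin{aligned}
Ru(t)&=\int_{(t_0,t)}K(t,t')\,d\sigma(t')+\pi(t)+\rho_1(t),&\|\rho_1\|_I&\le C\eta,\\
\varphi(t')&=\int_{t'}^{t_1}K(t,t')\cdot u(t)\,dt+\pi^*(t')+\rho_2(t'),&\|\rho_2\|_\infty&\le C\eta^2.
\end{aligned}\tag{5.2}
$$

*Moreover, $R$, $R^{-1}$ and all $\hat k_i$ are bounded by $C$, and $|\hat k_i-k_i|\le C\eta$ for $i\le3$.*

*Proof.* Let $\hat u$ be the $L^2(I)$ projection of $u$ onto polynomials of degree $r$, and put $w=u-\hat u$. Choose a Taylor polynomial $\hat B$ of $B$ whose error, together with two derivatives, is $O(\varepsilon^4)$ on $I$. Let $\hat x(t)=x(t_0)+\int_{t_0}^t\hat B\hat u$. By (5.1),

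$$
x-\hat x=\int_{t_0}^t\hat Bw+O(\varepsilon^4)=O(\eta),\qquad\int_I|w|\le\eta.
$$

The polynomial curve $(t,\hat x,\hat u)$ stays within $C\varepsilon^\theta$ of the point $(t_0,x(t_0),u(t_0^+))$. By Taylor expansion at this point, each of $g,g_x,L_x,L_u$, evaluated along the curve, is a polynomial of bounded degree up to $O(\varepsilon^4)$. Let $\hat b$ be the polynomial obtained from $g_x$, and let $R$ be $L_{uu}$ at the same point. Modulo polynomials of bounded degree,

$$
\begin{aligned}
L_u(t,x,u)&=Ru+O(\varepsilon^\theta|w|+\eta),\\
z(t)&=\int_{(t_0,t)}\hat b\,d\sigma+O(\eta),\\
\varphi(t')&=-\hat b(t')\cdot\int_{t_0}^{t'}\hat Bu\,dt+O(\eta^2).
\end{aligned}
$$

Set $K(t,t')=\hat B(t)^{\mathrm T}\hat b(t')$, so that $\hat k_i=(D^{i-1}\hat B)^{\mathrm T}\hat b$. The assertions follow from $L_u=B^{\mathrm T}z$, since $\int_IK(t,t')\cdot u(t)\,dt$ is a polynomial in $t'$. □

5.2. **Local refinement.** Two kinds of intervals require separate treatment. Given $q$ and $C_*\ge1$, we call $J\subset I$ *degenerate* if

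$$
|k_i|\le C_*|J|^{4-i}\ \text{ on }J\quad(i=1,2,3),\qquad E_q(J)\le C_*|J|^{7/2}\sigma(I).\tag{5.3}
$$

We call it *resonant* if there are $\alpha>0$ and $0<\ell\le|J|$ such that

$$
\frac{|k_3|}{\alpha},\ \ \frac{|k_1|+\ell|k_2|}{\alpha\ell^2}\in[C_*^{-1},C_*]\ \text{ on }J,\qquad E_q(J)\le C_*\alpha\ell^4|J|^{-3/2}\sigma(I).\tag{5.4}
$$

Both properties persist when $q$, $C_*$, or $I$ is enlarged.

**Lemma 5.2.** *Given $r,\theta$ and $0<\delta\le1$, there are $q$ and $C_*$ with the following property. Every $I$ satisfying (5.1) has a partition into at most $\varepsilon^{-\delta}$ intervals, each of which is degenerate, is resonant, or satisfies $E_q(J)\le C_*\eta$.*

*Proof.* Replace $u$ by $R^{1/2}u$ and multiply $K,\hat k_i,k_i$ by $R^{-1/2}$. This changes the quantities in the statement by bounded factors, and lets us take $R=I$ in (5.2). Put $\gamma=\delta/120$ and $\beta=\varepsilon^\gamma$, and fix $q\ge\max(r',1/\gamma)$.

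*Freezing the coefficients.* Let $Z_0$ consist of the endpoints of $I$ and the real parts of the complex zeros of the nonzero components of $\hat k_1,\hat k_2,\hat k_3$. The points of $I$ within $\varepsilon^4$ of $Z_0$ form boundedly many intervals. On these, $E_q\le C\varepsilon^2\le C\eta$, since $u$ is bounded.

Divide the rest of $I$ into at most $C\beta^{-2}|\log\varepsilon|$ intervals $J_0$ with $|J_0|\le\beta^2\operatorname{dist}(J_0,Z_0)$. Fix one of them, with midpoint $t_*$, and put $\alpha_i=|\hat k_i(t_*)|$. Then $3J_0\subset I$, and factorization of the components gives

$$
|\hat k_i-\hat k_i(t_*)|\le C\beta^2\alpha_i\quad\text{on }3J_0,\quad i\le3.\tag{5.5}
$$

For a dyadic subinterval $J$ of $J_0$, of length $2h$, consider the four numbers

$$
\alpha_1,\qquad\alpha_2h,\qquad\alpha_3h^2,\qquad h^3.
$$

Call the dyadic level of $J$ *critical* if the largest is at most $\beta^{-4}$ times the second largest. The ratio of any two nonzero ones changes monotonically, by a factor of at least two per level. Hence there are at most $54\log_2(1/\beta)$ critical levels.

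*The refinement rule.* Start from $J_0$. For a current interval $J$, put $E=E_q(3J)$ and apply the first of the following rules that fits. The large constant $C_1$ is chosen below.

(a) If $E\le C_1\eta$, stop.

(b) If the level is critical, bisect $J$.

(c) If $h^3$ is the largest number, stop. In this case $|K|\le Ch^3$ on $3J\times3J$, so (5.2) gives $E\le Ch^{7/2}\sigma(I)+C\eta$. For large $C_1$ the last term is absorbed. Then $\eta\le Ch^{7/2}$, and $|k_i-\hat k_i|\le C\eta$ shows that $J$ is degenerate.

(d) Otherwise the largest number is $\kappa=\alpha_jh^{j-1}$ for some $j\le3$. Map $3J$ affinely onto $\Omega$. With $v$ the best polynomial approximation of degree $q$ to $u$ on $3J$, introduce the scaled quantities

$$
\frac{h^{1/2}(u-v)}{E},\qquad\frac{h^{1/2}\kappa\,\sigma}{E},\qquad\frac{\varphi}{h^{1/2}\kappa E},\qquad\frac K\kappa.
$$

They satisfy (4.1) with polynomials of bounded degree. The scaled residuals obey

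$$
\|\rho_1\|_\Omega+\Lambda\|\rho_2\|_\infty\le C(C_1^{-1}+C_1^{-2}).
$$

Also $\Lambda\le C\varepsilon^{-2}\le\beta^{-M}$ for a fixed $M\ge3/\gamma$.

By (5.5), the scaled coefficient $\hat k_jh^{j-1}/\kappa$ is within $C\beta^2$ of a unit vector, and all other scaled coefficients are $O(\beta^4)$. Re-expanding the coefficients about $t$ expresses $c_i$ as the $i$th scaled coefficient plus multiples of derivatives of the preceding ones. We thus have a model problem of order $j$. If $j=3$, we may take

$$
\lambda=C\ell/h,\qquad\ell=\max\big\{(\alpha_1/\alpha_3)^{1/2},\ \alpha_2/\alpha_3\big\}\le\beta^2h.
$$

Let $\Delta_0$ be given by Lemma 4.2, and choose $C_1$ so that $\Delta\le\Delta_0/2+\Lambda\lambda^4$. If $\Lambda\lambda^4\le\Delta_0/2$, subdivide $J$ according to that lemma. If not, stop. Then $j=3$ and

$$
C_1\eta<E\le C\alpha_3\ell^4h^{-3/2}\sigma(I)\le C\beta^4\alpha_3\ell^2.
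$$

The errors $|k_i-\hat k_i|$ are therefore $o(\alpha_3\ell^2)$. By (5.5), $J$ is resonant with $\alpha=\alpha_3$.

*Counting.* Let $n(J)$ be the number of critical levels with interval length at most $|J|$, and define

$$
\Psi(J)=4^{n(J)}\big(|J|E_q(3J)\big)^\gamma.
$$

In both kinds of subdivision, the sum of $\Psi$ over the new intervals is at most $\Psi(J)/2$. The sum over all intervals that occur is thus at most $2\Psi(J_0)\le C\beta^{-108}$.

A subdivided interval has $E_q(3J)\ge\varepsilon^2$. Since $u$ is bounded, it has $|J|\ge c\varepsilon^4$, and so $\Psi(J)\ge c\varepsilon^{6\gamma}$. Each subdivision creates boundedly many intervals. Summing over $J_0$, we obtain at most $C\varepsilon^{-116\gamma}|\log\varepsilon|\le\varepsilon^{-\delta}$ intervals. □

We now repeat the linearization a bounded number of times.

**Proposition 5.3.** *For $0<\delta\le1$ there are $q$ and $C_*$ such that, for small $\varepsilon$, every interval $I\subset(0,T)$ has a partition into at most $\varepsilon^{-\delta}$ intervals $J$ of length at most $\varepsilon^{\delta/3}$. Each of them is degenerate, is resonant, or satisfies $E_q(J)\le\varepsilon$.*

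*Proof.* Put $\theta=\delta/3$. Divide $I$ into at most $C\varepsilon^{-\theta}$ open intervals with $\mu\le\varepsilon^\theta$, placing nodes at the large atoms of $\sigma$. Let $l_*$ be the least integer with $l_*\theta/4>1$.

For $l=1,\dots,l_*$, apply Lemma 5.2 to all current intervals that are not yet known to be degenerate or resonant. Use $\eta_l=\varepsilon^{l\theta/4}$, the exponent $\theta/l_*$ in place of $\delta$, and the degree from the preceding stage as $r$. Condition (5.1) holds at the first stage because $u$ is bounded. It holds at later stages because $C\eta_l\le\varepsilon^{-\theta/2}\eta_{l+1}$. At the end, $C\eta_{l_*}\le\varepsilon$, and there are at most $C\varepsilon^{-2\theta}\le\varepsilon^{-\delta}$ intervals. □

5.3. **The global mesh.**

**Proposition 5.4.** *For $0<\delta\le1$ there is $q\ge3$ such that, for large $N$, there is a mesh with at most $CN^{1+18\delta}$ elements, all of length at most $N^{-3\delta}$. Each element satisfies either $E_q(J)\le N^{-9}$ or*

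$$
|J|\le N^{-1},\qquad E_q(J)\le CN^{-9/2},\qquad|k_1|+N^{-1}|k_2|\le CN^{-2}\ \text{ on }J.\tag{5.6}
$$

*Proof.* Take $q\ge3$ and $C_*$ from Proposition 5.3, and let $\varepsilon=N^{-9}$. Bisect $(0,T)$ repeatedly, stopping at an interval $W$ as soon as

$$
\text{(i)}\quad|k_3|>C_*|W|\ \text{ throughout }W,\qquad\text{or}\qquad\text{(ii)}\quad|W|^{7/2}\mu(W)\le N^{-9/2}.
$$

At level $l$, at most $\min(2^l,C2^{-7l/2}N^{9/2})$ intervals are bisected. Thus there are at most $CN$ final intervals $W$. Since $k_3$ is Lipschitz continuous and (i) fails for the parent, $|k_3|\le C|W|$ on each $W$. This bound is trivial if $W=(0,T)$. Define

$$
N_W=\max\big\{1,\ N|W|^{7/9}\mu(W)^{2/9}\big\}.
$$

Then $N_W\ge N|W|$, and $\sum_WN_W\le CN$ by Hölder's inequality.

Apply Proposition 5.3 to each $W$. Keep the intervals with $E_q\le\varepsilon$. A degenerate interval cannot occur in case (i), and in case (ii) it satisfies (5.6).

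Let $J$ be resonant, and put $n=|J|/\ell\ge1$. Since $\alpha\le C|W|$, (5.4) gives

$$
E_q(J)\le C|W|^{7/2}\mu(W)\,n^{-4}\le C(N_W/N)^{9/2}n^{-4}.
$$

If $n\ge N_W$, then $E_q(J)^2\le CN_WN^{-9}$ and $\ell\le1/N$. Cut $J$ into at most $CN_W$ parts of length at most $1/N$, each carrying at most the fraction $1/N_W$ of the squared error. These parts satisfy (5.6).

If $n<N_W$, then $N_W>1$, so we are in case (i). Cut $J$ into at most $CN_W$ parts of length less than $C_*^{-4}\ell$, and apply Proposition 5.3 to each part. No degenerate interval arises, by (i). Suppose that a resonant interval arises, with parameters $\alpha'$ and $\ell'<C_*^{-4}\ell$. Then $\alpha'\le C_*^2\alpha$, and on that interval

$$
C_*^{-1}\alpha\ell^2\le|k_1|+\ell|k_2|\le\frac{\ell}{\ell'}\big(|k_1|+\ell'|k_2|\big)\le C_*^3\alpha\ell\ell'.
$$

This is a contradiction. Hence all the new intervals have $E_q\le\varepsilon$.

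The total number of elements is at most $C\varepsilon^{-2\delta}\sum_WN_W\le CN^{1+18\delta}$. □

5.4. **The error in the control.**

*Proof of Theorem 3.1.* On the mesh of Proposition 5.4, the squared error of best approximation is at most $CN^{-8+18\delta}$. Since $\delta$ is arbitrary, for each $s<4$ there is $q$ with $e_{N,q}(u)\le CN^{-s}$.

To reduce the degree, choose $v_l$ of degree $q$ on at most $2^l$ elements with $\|u-v_l\|\le C2^{-ls}$, and put $v_{-1}=0$. Cut each piece of $v_l-v_{l-1}$ into $n_l$ equal parts. By Taylor's formula and the inverse inequality, this difference is approximated by piecewise polynomials of degree $p$ with error at most $C2^{-ls}n_l^{-p-1}$. Add these approximations for $0\le l\le l_0$, choosing

$$
\begin{aligned}
n_l&=\lceil2^{\vartheta(l_0-l)}\rceil,&s/4&<\vartheta<1,&&\text{if }p=3,\\
n_l&=\lceil2^{l_0-\vartheta l}\rceil,&1&<\vartheta<s/(p+1),&&\text{if }p\le2\text{ and }s\in(3,4).
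\end{aligned}
$$

In both cases the common mesh has at most $C2^{l_0}$ elements. The errors are $O(2^{-l_0s})$ and $O(2^{-l_0(p+1)})$, respectively.

For the last assertion, divide $(0,T)$ into finitely many intervals, on each of which either $\sigma=0$ or $|k_1|+|k_2|\ge c>0$. Apply Proposition 5.3 to each. On intervals of the first kind, (5.3) and (5.4) give $E_q(J)=0$. On those of the second kind, neither can hold for small $\varepsilon$, because both imply $|k_1|+|k_2|\le C|J|$. We obtain $C\varepsilon^{-\delta}$ elements with error at most $\varepsilon$ on each, and $\delta$ is arbitrary. □

5.5. **The error in the goal functional.**

*Proof of Theorem 3.2.* Use the mesh of Proposition 5.4 with $\delta\le1/18$. Let $\tilde u$ be the elementwise $L^2$ projection of $u$ of degree $q$, and let $\tilde x$ be its state with $\tilde x(0)=x(0)$. Then

$$
x(t)-\tilde x(t)=\int_0^tB(u-\tilde u)\,dt'.
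$$

Each complete element contributes $O(N^{-9})$. For elements satisfying (5.6), this follows from the orthogonality of $u-\tilde u$ to cubics. The sum of these contributions is $O(N^{-7})$.

The element $J$ containing $t$ contributes $O(N^{-5})$, and only $O(N^{-9})$ if $E_q(J)\le N^{-9}$. If (5.6) holds, then for $t'\in J$,

$$
|B(t')^{\mathrm T}b(t)|\le|k_1(t)|+|J||k_2(t)|+C|J|^2\le CN^{-2}.
$$

Thus $b\cdot(x-\tilde x)=O(N^{-7})$ and $|x-\tilde x|^2=O(N^{-10})$. Consequently,

$$
\|g(\cdot,\tilde x)-g(\cdot,x)\|_\infty\le CN^{-7}.
$$

The functional (2.3) is quadratic and is minimized at $(x,u)$. Hence

$$
\mathcal J(\tilde x,\tilde u)-\mathcal J(x,u)\le C\|u-\tilde u\|^2+CN^{-7}\le CN^{-7}.
$$

The mesh size tends to zero. Projecting the control of a Slater pair therefore gives, for large $N$, a discrete pair with bounded cost and $g\le-c<0$. Its convex combination with $(\tilde x,\tilde u)$, with weight $CN^{-7}$ on the Slater pair, is admissible and has cost at most $\mathcal J(x,u)+CN^{-7}$. The finite element solution does at least as well. Since the mesh has at most $CN^{1+18\delta}$ elements and $\delta$ is arbitrarily small, the theorem follows. □

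## 6. AN EXAMPLE WITHOUT JUNCTIONS

This section proves Theorem 3.3. Fix an integer $n\ge2$ and write $\rho=\sin t$. The final time $T$ will be small. Constants in the upper bounds do not depend on $T$.

6.1. **The problem.** Define

$$
\mathcal D=\rho^{8n}\,\partial_t\,\rho^{-7n}=\rho^n\partial_t-7n\rho^{n-1}\cos t,\qquad\mathcal D^2+1=a_2\partial_t^2+a_1\partial_t+a_0.
$$

The coefficients are trigonometric polynomials, with $a_2=\rho^{2n}$ and $a_0(0)=1$. We can therefore write

$$
a(t):=(a_0,a_1,a_2)=Gv(t),\qquad\dot v=Sv,
$$

with constant matrices $G$ and $S=-S^{\mathrm T}$. By scaling $v$, we arrange that $G$ has norm less than one. Put $r_x=|v(0)|$.

For a scalar function $y$, let $Y=(y,\dot y,\ddot y)$ and $u=\dddot y$. The state

$$
x=\big(Y+Gv,\ (I-G^{\mathrm T}G)^{1/2}v\big)
$$

is a constant invertible linear function of $(Y,v)$. It satisfies $\dot x=Ax+Bu$ with constant $A,B$. We prescribe the second block of $x(0)$, that is, $v(0)$, and leave all other boundary values free. Then

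$$
g=\tfrac12(|x|^2-r_x^2)=a\cdot Y+\tfrac12|Y|^2.
$$

For small $T$, the function $y\equiv-1/2$ verifies Slater's condition. Take

$$
\mathcal J=\tfrac12|Y(0)|^2+\tfrac12|Y(T)-Y_T|^2+\tfrac12\int_0^T\big(|Y-Gv|^2+u^2\big)\,dt,
$$

where $Y_T$ is chosen below. Adding $\frac12|v|^2$ to both endpoint terms and to the running cost changes $\mathcal J$ by a constant and makes all weights positive definite. This is a quadratic/linear problem with constant data.

6.2. **A trajectory on the sphere.** Introduce the fast time $\tau=\int_t^T\rho^{-n}\,dt$. Primes denote $\partial_\tau=-\rho^n\partial_t$. For $y=\rho^{7n}\xi$ we have

$$
\partial_t^iy=\rho^{(7-i)n}\Big((-\partial_\tau)^i\xi+\sum_{l<i}O(\rho)\,\partial_\tau^l\xi\Big),\tag{6.1}
$$

where the coefficients are trigonometric polynomials in $t$. The equation $g=0$ becomes

$$
\xi''+\xi=\rho^{3n}P(t;\xi,\xi',\xi''),
$$

where $P$ is a quadratic form with smooth coefficients. For small $T$ and $\xi^2+\xi'^2\le4$, the implicit function theorem turns this into

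$$
\xi''+\xi=\rho^{3n}F(t,\xi,\xi')
$$

with a smooth function $F$.

The integral $\int_0^\infty\rho^{3n}d\tau=\int_0^T\rho^{2n}dt$ is small. By variation of constants, the solution with $(\xi,\xi')=(1,0)$ at $\tau=0$ exists for all $\tau\ge0$. As $\tau\to\infty$,

$$
(\xi,\xi')=\alpha\big(\cos(\tau-\tau_0),-\sin(\tau-\tau_0)\big)+o(1),\qquad\alpha>0.
$$

Differentiating the equation shows that each $\tau$-derivative of $\xi$ is bounded, and that $\xi'''=-\xi'+o(1)$. By (6.1),

$$
|\partial_t^iy|\le C\rho^{(7-i)n}\quad(i\le6),\qquad u=-\rho^{4n}\big(\alpha\sin(\tau-\tau_0)+o(1)\big).\tag{6.2}
$$

In particular, $u\in C^3[0,T]$ and $Y(0)=0$.

6.3. **The multiplier.** We seek $d\sigma=(1+\psi)\,dt$. The gradient with respect to $Y$ of the integrand in (2.3) is

$$
H=2Y+\psi(a+Y).
$$

The Euler equation $H_0-\dot H_1+\ddot H_2-\dddot u=0$ reads

$$
\sum_{i=0}^2(-\partial_t)^i\big[\psi(a_i+\partial_t^iy)\big]=\partial_t^6y-2(y-\ddot y+\partial_t^4y)=O(\rho^n).\tag{6.3}
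$$

The formal adjoint of $\mathcal D$ is $\mathcal D^*=-\rho^{-7n}\partial_t\rho^{8n}$. With $\psi=\rho^{-8n}\zeta$ we have $\rho^{8n}\mathcal D^*\psi=\zeta'$. Multiply (6.3) by $\rho^{8n}$. The terms containing $a_i$ give $\zeta''+\zeta$. By (6.2), the other terms on the left are combinations of $\zeta,\zeta',\zeta''$ with coefficients $O(\rho^{3n})$. Solving for $\zeta''$, we obtain the linear equation

$$
\zeta''+\zeta=O(\rho^{3n})\zeta+O(\rho^{3n})\zeta'+O(\rho^{9n}).
$$

For small $T$, variation of constants from $\tau=\infty$ is a contraction in the norm $\sup\rho^{-8n-1}(|\zeta|+|\zeta'|)$. Since $\int_\tau^\infty\rho^{9n}d\tau\le C\rho^{8n+1}$, it yields a solution with $|\zeta|+|\zeta'|\le C\rho^{8n+1}$. Hence

$$
|\psi|\le C\rho,\qquad|\dot\psi|\le C\rho^{1-n}.
$$

Fix $T$ so small that $|\psi|\le1/2$.

Integrate by parts in the first variation of (2.3). The boundary terms at $t=0$ involve $Y,u,\dot u,\ddot u,H_1,H_2,\dot H_2$. All of these tend to zero, by (6.2), the bounds for $\psi$, and $a_2=\rho^{2n}$. The boundary terms at $T$ form a linear functional of the variation of $Y(T)$, which we cancel by the choice of $Y_T$.

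Thus $(x,u)$ is a critical point of the convex quadratic functional (2.3), and $g=0$ along it. Every admissible pair $(\tilde x,\tilde u)$ therefore satisfies

$$
\mathcal J(\tilde x,\tilde u)\ge\mathcal L(\tilde x,\tilde u)\ge\mathcal J(x,u)+\tfrac12\|\tilde u-u\|^2.\tag{6.4}
$$

In particular, $(x,u)$ is the minimizer.

6.4. **The lower bound.** Let $\tilde u$ be a piecewise polynomial with at most $N$ unknowns. There is a set of at most $N$ points between which $\tilde u$ does not change sign. Consider the $2N$ periods

$$
2\pi l<\tau<2\pi(l+1),\qquad2N\le l<4N.
$$

On these, $\rho$ is comparable to $N^{-1/(n-1)}$. At least $N$ of the periods contain none of the exceptional points.

For large $N$, (6.2) shows that $u\ge c\rho^{4n}$ on a fixed fraction of each period, and $u\le-c\rho^{4n}$ on another. Since $|dt|=\rho^n\,d\tau$,

$$
\|u-\tilde u\|^2\ge cN\cdot N^{-9n/(n-1)}=cN^{-8-9/(n-1)}.
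$$

Choose $n$ so that $8+9/(n-1)\le2s$. Together with (6.4), this proves Theorem 3.3. □

The solution does not change if a bound $|u|\le r_u$ with $r_u>\|u\|_\infty$ is added. The example therefore belongs to the class considered in [11].

## 7. CONCLUSIONS

For linear dynamics with smooth data, a cost that is strongly convex in the control, and one state constraint, the best order of adaptive approximation of the control that can be guaranteed is four, up to an arbitrarily small loss. Cubic elements attain it. The piecewise linear degree used for the control in [11] attains its full order two on suitable meshes. By Proposition 5.3, junctions and chattering alone never limit the algebraic order. A limit can arise only near times where both $k_1$ and $k_2$ vanish.

Three questions remain. For the goal functional we have not closed the gap between the orders 7 and 8. Our meshes are constructed from the exact solution, and it is open whether refinement driven by the estimator of [11] finds comparable ones. Finally, the upper bounds do not cover several state constraints, active control constraints, or nonlinear dynamics. The barrier of Theorem 3.3 applies to all these larger classes.
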